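# A First-Order Proof of the Rank-Deficiency Theorem for Positive Semidefinite Stochastic Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—Problems over positive semidefinite stochastic matrices are often solved through the factorization $X=YY^T$. The central guarantee for this approach, due to Douik and Hassibi, is that a rank-deficient solution $Y$ yields a Karush–Kuhn–Tucker (KKT) point of the original problem. Existing proofs rest on the second-order necessary conditions of nonlinear programming. This paper proves the theorem from one explicit polynomial curve and Farkas' lemma. The proof uses no Hessian and no implicit function theorem, and it needs one derivative of the objective rather than two. An example of order eight shows that the uniqueness of the dual variables, which is part of the original formulation, cannot be dropped.

**Index Terms**—Low-rank factorization, doubly stochastic matrices, optimality conditions, Farkas' lemma.

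## 1 INTRODUCTION

Several relaxations of graph clustering optimize over $n\times n$ matrices that are both stochastic and positive semidefinite. Writing the variable as $X=YY^T$, with $Y$ of size $n\times p$, makes the search space much smaller but destroys its convexity. One therefore needs a test for when the smaller problem has solved the larger one.

Douik and Hassibi [1] give such a test in two steps. Their Theorem 1 reduces the question to the positive semidefiniteness of a dual matrix $S_Y$. Their Theorem 2 shows that this property holds whenever $\operatorname{Rank}(Y)<p$, which justifies the stopping rule of their algorithms. This paper takes that criterion as the main theorem of [1] and proves both steps from the definitions. The Riemannian constructions of [1] play no role here.

### 1.1 Related Work

The rank-deficiency criterion originates with Burer and Monteiro [2] for linear objectives and equality constraints. Journée et al. [3] treat convex objectives, and the proof in [1] refers to theirs for its last step. Levin, Kileel, and Boumal [4] cover twice differentiable objectives under a constant-rank assumption on the equality constraints. The shortest argument we know that allows inequalities is Cifuentes' [5, Lemma 1]. It assumes the second-order KKT inequality and evaluates it in a direction $zv^T$ with $Yv=0$.

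In those directions, however, the second-order inequality is exactly the desired conclusion $z^TS_Yz\ge0$. The work lies in showing that a local minimizer satisfies it. For unique multipliers, this is a theorem of Kyparisis [6]. Written out, the standard proof thus has four stages:

1. A theorem of the alternative turns uniqueness into the strict Mangasarian–Fromovitz condition.
2. The implicit function theorem produces feasible arcs.
3. The Lagrangian is expanded to second order along these arcs.
4. Its Hessian is computed and evaluated at $zv^T$.

Several ingredients below are borrowed. The direction $zv^T$ comes from [2], [3]. Haeffele and Vidal [7] perturb an unused column to handle once differentiable losses in regularized factorizations. Carson et al. [8] preserve row sums by multiplying the factor by matrices that fix the all-ones vector. Obtaining one multiplier per direction from curved perturbations is a classical idea of Ben-Tal [9], and in general nonlinear programs no single multiplier need serve all directions [10].

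### 1.2 Contributions

This paper keeps one use of a theorem of the alternative and replaces stages 2–4 by a single matrix product, the curve (7). The curve satisfies the row-sum constraints identically, and its cubic term takes care of all the sign constraints at once. Nothing has to be solved to restore feasibility, so no constraint qualification has to be derived. The only auxiliary result is Farkas' lemma, whose short proof is reproduced in Appendix A.

Section 2 states and proves the two theorems. Section 3, which the proofs do not depend on, shows that neither local minimality nor uniqueness of the dual variables can be omitted. Section 4 concludes.

## 2 OPTIMALITY OF RANK-DEFICIENT FACTORS

### 2.1 Problem Formulation

Let $g:\mathbb R^{n\times n}\to\mathbb R$ be differentiable, and not necessarily convex. The original problem and its factorized version are

$$\min_{X}\ g(X)\quad\text{s.t.}\quad X\ge0,\quad X\mathbf 1=\mathbf 1,\quad X\succeq0, \tag{1}$$

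$$\min_{Y\in\mathbb R^{n\times p}}\ g(YY^T)\quad\text{s.t.}\quad YY^T\ge0,\quad YY^T\mathbf 1=\mathbf 1. \tag{2}$$

Here $\mathbf 1$ is the all-ones vector, $\ge$ is entry-wise, and $X\succeq0$ means that $X$ is symmetric and positive semidefinite.

### 2.2 Notation and Terminology

Write $\langle A,B\rangle=\operatorname{Tr}(A^TB)$, and let $\odot$ be the entry-wise product. Given a feasible $Y$, put $X=YY^T$ and let $G$ be the gradient at $X$ of the restriction of $g$ to symmetric matrices. Let $P=I-\frac1n\mathbf 1\mathbf 1^T$. Since $X$ is symmetric and $X\mathbf 1=\mathbf 1$,

$$PX=XP=X-\tfrac1n\mathbf 1\mathbf 1^T. \tag{3}$$

To a vector $\lambda$ and a symmetric matrix $\Phi$, associate the matrix

$$S=G+\lambda\mathbf 1^T+\mathbf 1\lambda^T-\Phi .$$

The KKT conditions of (1) and (2) are, respectively,

$$\Phi\ge0,\qquad X\odot\Phi=0,\qquad SX=0,\qquad S\succeq0, \tag{4}$$

$$\Phi\ge0,\qquad X\odot\Phi=0,\qquad SY=0. \tag{5}$$

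Following [1], a feasible point is called an *extreme point* of its problem if the corresponding system has exactly one solution $(\lambda,\Phi)$. For an extreme point $Y$ of (2), the matrix $S$ of that solution is denoted by $S_Y$.

### 2.3 The Optimality Conditions

**Theorem 1** ([1, Theorem 1]). *Let $Y$ be an extreme point of (2). Then $X=YY^T$ is an extreme point of (1) if and only if $S_Y\succeq0$.*

*Proof:* The equations $SX=0$ and $SY=0$ are equivalent, because $SX=(SY)Y^T$ and $SXS=(SY)(SY)^T$. The solutions of (4) are therefore the solutions of (5) with $S\succeq0$. There is exactly one if $S_Y\succeq0$, and none otherwise. $\square$

For convex $g$, any solution of (4) certifies that $X$ is a global minimizer, since every feasible $X'$ satisfies

$$g(X')-g(X)\ \ge\ \langle G,X'-X\rangle=\langle S+\Phi,X'\rangle\ \ge\ 0. \tag{6}$$

The main theorem concerns local minimizers. This hypothesis is explicit in [3] and enters [1] through its use of second-order necessary conditions. Subsection 3.1 shows that the first-order conditions alone would not suffice.

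**Theorem 2** ([1, Theorem 2]). *Let $Y$ be an extreme point and a local minimizer of (2). If $\operatorname{Rank}(Y)<p$, then $X=YY^T$ is an extreme point of (1).*

*Proof:* Fix $z\in\mathbb R^n$. By Theorem 1, it suffices to show that $z^TS_Yz\ge0$. For $A\in\mathbb R^{n\times n}$ and $\tau\in\mathbb R$, define the symmetric matrix

$$D=P\,(AX+XA^T+\tau zz^T)\,P,$$

which depends linearly on $(A,\tau)$.

**Proposition 1.** *If $\tau\ge0$, and $D_{ij}\ge0$ whenever $X_{ij}=0$, then $\langle G,D\rangle\ge0$.*

*Proof:* Since $\operatorname{Rank}(Y)<p$, there is a unit vector $v$ with $Yv=0$. Consider the curve

$$Y_t=\underbrace{(I+t^2PAP-t^3P)}_{T}\,\big(Y+t\sqrt{\tau}\,Pzv^T\big). \tag{7}$$

Then $X_t=Y_tY_t^T=T(X+t^2\tau Pzz^TP)T^T$. As $P\mathbf 1=0$, both $T$ and $T^T$ fix $\mathbf 1$, so $X_t\mathbf 1=\mathbf 1$ for all $t$. Multiplying out and using (3) gives

$$X_t=X+t^2D+2t^3\big(\tfrac1n\mathbf 1\mathbf 1^T-X\big)+O(t^4).$$

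For small $t>0$, the positive entries of $X$ stay positive, and each zero entry becomes at least $2t^3/n+O(t^4)>0$. Hence $Y_t$ is feasible. Since $Y_t\to Y$, local minimality gives

$$0\le g(X_t)-g(X)=t^2\langle G,D\rangle+o(t^2),$$

and so $\langle G,D\rangle\ge0$. $\square$

Proposition 1 is an implication between linear inequalities in $(A,\tau)$. Farkas' lemma therefore provides a number $\mu\ge0$ and a matrix $\Phi\ge0$, supported on the zero entries of $X$, such that

$$\langle G-\Phi,D\rangle=\mu\tau\qquad\text{for all }(A,\tau). \tag{8}$$

Since $D$ and $X$ are symmetric, $\Phi$ may be replaced by its symmetric part. Put $S=P(G-\Phi)P$. Expanding the two factors $P$ shows that $S$ is the matrix associated with $(\lambda,\Phi)$ for $\lambda=\frac1n(I-\frac1{2n}\mathbf 1\mathbf 1^T)(\Phi-G)\mathbf 1$. Identity (8) now reads

$$2\langle SX,A\rangle+\tau\,z^TSz=\mu\tau\qquad\text{for all }(A,\tau).$$

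Comparing coefficients yields $SX=0$ and $z^TSz=\mu$. The first equation gives $SY=0$, so $(\lambda,\Phi)$ solves (5), and $S=S_Y$ by uniqueness. The second then gives $z^TS_Yz\ge0$. $\square$

**Remark 1.** Uniqueness is used only to identify $S$ with $S_Y$. Without it, the proof shows that at any rank-deficient local minimizer, each $z$ admits a solution of (5) with $z^TSz\ge0$.

**Remark 2.** One may also read [1, Theorem 2] as assuming the second-order KKT inequality in place of local minimality. That version is immediate, by the known argument of [3], [5]. The Lagrangian $L(Y)=g(YY^T)+2\lambda^T(YY^T\mathbf 1-\mathbf 1)-\langle\Phi,YY^T\rangle$ satisfies

$$L(Y+tzv^T)=L(Y)+t^2z^TSz+o(t^2).$$

Every constraint has zero derivative in the direction $zv^T$. The assumed inequality thus applies to this direction, where it states that $z^TSz\ge0$. Theorem 1 then concludes.

## 3 NECESSITY OF THE HYPOTHESES

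### 3.1 Local Minimality

Take $n\ge2$, $p=2$, $g(X)=-\operatorname{Tr}(X)$, and $Y=[\,\mathbf 1/\sqrt n\ \ \ 0\,]$. All entries of $X$ are positive, so (5) forces $\Phi=0$ and then $\lambda=\frac1{2n}\mathbf 1$. Thus $Y$ is a rank-deficient extreme point of (2). However, $S_Y=-P$, so $X$ is not an extreme point of (1).

### 3.2 Uniqueness of the Dual Variables

In [1], uniqueness is attributed to the independence of the constraints. The next example shows that it can fail at the matrix of a partition into four pairs, and that the conclusion can fail with it.

**Proposition 2.** *For $n=8$ and $p=5$, there is a linear $g$ for which (2) has a local minimizer $Y_0$ of rank $4$, while (4) has no solution at $Y_0Y_0^T$.*

*Proof:* Let $W$ be the $4\times2$ matrix with $W(a,b)^T=(a,b,a+b,a-b)^T$. Let $Q$ be the orthogonal projector onto the orthogonal complement of its range. For $z\in\mathbb R^4$, put

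$$h(z)=9\sum_{i<j}|z_iz_j|-7\|z\|^2 .$$

This function is positive at every nonzero $z=W(a,b)^T$. Indeed, swapping $a$ and $b$ or changing their signs only permutes the $|z_i|$. We may thus assume $a\ge b\ge0$, and then $h(z)=6a^2+27ab-30b^2\ge3a^2$. It follows that $z^TQz$ is bounded away from zero on the compact set $\{\|z\|=1,\ h(z)\le0\}$. By homogeneity, some $K>0$ satisfies

$$h(z)+Kz^TQz\ge0\qquad\text{for all }z. \tag{9}$$

Let $V=I_4\otimes(1,1)^T/\sqrt2$ and $U=I_4\otimes(1,-1)^T/\sqrt2$, so that $[V\ U]$ is orthogonal. For an $8\times8$ matrix $X$, write

$$N=V^TXV,\qquad B=V^TXU,\qquad M=U^TXU,\qquad \delta=\sum_{i<j}N_{ij},$$

and define

$$g(X)=10\,\delta+\langle KQ-7I,\,M\rangle .$$

The matrix $Y_0=[V\ \ 0]$ is feasible and has rank $4$. At $Y_0Y_0^T$ we have $N=I$, $M=0$, and $g=0$.

*The point $Y_0$ is a local minimizer.* Let $Y$ be feasible and close to $Y_0$, and put $X=YY^T$. The number $2N_{ij}$ is the sum of the entries of a $2\times2$ block of $X\ge0$, and $2B_{ij}$ and $2M_{ij}$ are signed sums of the same entries. Hence $|B_{ij}|\le N_{ij}$ and $|M_{ij}|\le N_{ij}$. Moreover, $X\mathbf 1=\mathbf 1$ gives $\mathbf 1^TB=0$, so $|B_{jj}|\le\sum_{i\ne j}N_{ij}$. Every entry of $B$ is therefore at most $\delta$ in absolute value.

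Since $N$ is close to $I$ and $\operatorname{Rank}(X)\le5$, the Schur complement $M-B^TN^{-1}B$ is positive semidefinite of rank at most one. Thus $M=zz^T+O(\delta^2)$ for some $z$, uniformly near $Y_0$. Using $\delta\ge\sum_{i<j}|M_{ij}|$ and (9),

$$g(X)\ \ge\ \delta+h(z)+Kz^TQz-O(\delta^2)\ \ge\ \delta-O(\delta^2).$$

This is nonnegative near $Y_0$, because $\delta\ge0$ and $\delta\to0$ as $Y\to Y_0$.

*The point $Y_0Y_0^T$ does not minimize (1).* Let $X_1=VN_1V^T+UM_1U^T$, where

$$N_1=\frac14\begin{pmatrix}2&0&1&1\\0&2&1&1\\1&1&2&0\\1&1&0&2\end{pmatrix},\qquad M_1=\frac14WW^T=\frac14\begin{pmatrix}1&0&1&1\\0&1&1&-1\\1&1&2&0\\1&-1&0&2\end{pmatrix}.$$

Both matrices are positive semidefinite, the first by diagonal dominance. The entries of $X_1$ are the numbers $\frac12(N_1\pm M_1)_{ij}\ge0$, and $N_1\mathbf 1=\mathbf 1$ gives $X_1\mathbf 1=\mathbf 1$. So $X_1$ is feasible for (1). Since $QM_1=0$,

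$$g(X_1)=10-7\cdot\tfrac32<0=g(Y_0Y_0^T).$$

By (6), system (4) has no solution at $Y_0Y_0^T$. $\square$

By Remark 1, system (5) does have solutions at $Y_0$. By the computation in Remark 2, none of them satisfies the second-order KKT inequality. That inequality, from which the earlier short arguments start, is therefore not automatic at local minimizers of (2).

## 4 CONCLUSION

The rank-deficiency theorem for positive semidefinite stochastic matrices needs no second-order optimality theory. A polynomial curve turns local minimality into an implication between linear inequalities, and Farkas' lemma turns that implication into the dual certificate. The argument covers every differentiable objective. Uniqueness of the dual variables enters at a single step, and the theorem is false without it.

## APPENDIX A: FARKAS' LEMMA

The inductive proof below follows Bartl [11].

**Lemma 1 (Farkas).** *Let $\ell,\ell_1,\dots,\ell_m$ be linear forms on a real vector space. If $\ell(x)\ge0$ whenever all $\ell_i(x)\ge0$, then $\ell=\sum_ic_i\ell_i$ with all $c_i\ge0$.*

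*Proof:* For $m=0$, the form $\ell$ is nonnegative everywhere and hence zero. Let $m\ge1$. If the first $m-1$ inequalities already imply $\ell\ge0$, induction applies.

Otherwise, some $u$ has $\ell(u)<0$ and $\ell_i(u)\ge0$ for all $i<m$. Necessarily $\ell_m(u)<0$, and we scale $u$ so that $\ell_m(u)=-1$. The linear map $R(x)=x+\ell_m(x)u$ satisfies $\ell_m\circ R=0$. The forms $\ell\circ R$ and $\ell_i\circ R$, $i<m$, therefore satisfy the hypothesis, and induction gives $\ell\circ R=\sum_{i<m}c_i\,\ell_i\circ R$ with $c_i\ge0$. This rearranges to

$$\ell=\sum_{i<m}c_i\ell_i+\Big(\sum_{i<m}c_i\ell_i(u)-\ell(u)\Big)\ell_m,$$

in which the last coefficient is positive. $\square$
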